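# A short consistency proof for longitudinal and multiresponse regression trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loh and Zheng (2013) gave conditions for the pointwise consistency of regression tree estimates from longitudinal and multiresponse data. For random time points, their proof splits the error into three ratios and relies on the consistency theory of kernel regression and density estimates. We replace it with one finite-sample inequality, derived in a few lines from first and second moments. The inequality covers fixed and random time points, correlated errors and unbounded kernels, and no result from kernel smoothing is needed. Two assumptions that the original proof uses tacitly are made explicit, and examples show that the conclusion fails without them.

## 1. Introduction

A regression tree estimates a mean response by dividing the predictor space into terminal nodes and averaging the responses in each node [Breiman et al. (1984)]. If subjects are observed repeatedly, the node average becomes a function of time. Loh and Zheng (2013) extend the GUIDE algorithm to such data. Their Section 9, which builds on Chaudhuri et al. (1994), gives conditions for consistency of two estimates: the node mean at each time, when the time points are fixed, and a kernel smoother within the node, when they are random.

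The work lies in the second case, where Loh and Zheng write the error as a sum of three ratios. They treat the first by quoting a consistency theorem for kernel regression [Härdle (1990), page 29], and the second by a condition on the tree. For the third, they use the limit of a kernel density estimate in the denominator and asymptotic formulas for two kernel moments in the numerator. One of these formulas involves the integral of the squared kernel, which their conditions allow to be infinite.

Later work treats neighboring problems. Bladt and Lemvig (2026) give elementary consistency proofs for trees whose splits are chosen on a separate sample. They too first prove convergence of a density estimate and then of a numerator. Bettinger, Portier and Saumard (2026) bound the error of a node mean under sub-Gaussian noise. Both papers assume independent scalar responses, with no smoothing over time. Shimizu (2024) studies kernel regression with clustered errors, but without a tree.

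Our aim is to prove the result of Loh and Zheng without finding the limit of the denominator. We cap the error at one, clear the fraction and take expectations. The ingredients are classical. Normalizing by the expected kernel weight is used by Greblicki, Krzyżak and Pawlak (1984). Related inequalities for ratios appear in Doukhan and Lang (2009), who build on work of Collomb. Our bound on the tail of the kernel is that of Parzen (1962), and truncation is the usual device for the weak law of large numbers. The contribution here is a combination of these ideas that makes the rest of the argument unnecessary.

Section 2 proves the inequality and Section 3 deduces both consistency results. These sections use two assumptions, (C1) and (C2), that Loh and Zheng rely on but do not list. Section 4 shows that their statement is false if either is omitted. Section 5 closes with some remarks.

## 2. Averages with random weights

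Consider an average with nonnegative random weights $W_a$. A few weights may be very large, and a few may fall on observations with large bias. We therefore compare them with smaller weights $V_a$ that have neither defect. The $V_a$ are controlled by second moments and the remainders $W_a-V_a$ by first moments.

**Lemma.** *Let $u_1,\ldots,u_n$ be independent and identically distributed, and independent of a vector $(\varepsilon_1,\ldots,\varepsilon_n)$ satisfying*

$$
E\varepsilon_a=0,\qquad E\varepsilon_a^2=\sigma^2,\qquad \sum_{a\ne b}E\varepsilon_a\varepsilon_b\le An
$$

*for some $A\ge0$. Let $W,V,d_1,\ldots,d_n$ be nonrandom functions and $L,B,\omega$ be nonnegative constants such that $0\le V\le\min(W,L)$, $|d_a|\le B$, and $|d_a|\le\omega$ wherever $V>0$. Write $W_a=W(u_a)$, $V_a=V(u_a)$ and $e_a=d_a(u_a)+\varepsilon_a$, and define*

$$
\theta=\min\biggl\{1,\frac{|\sum_a W_ae_a|}{\sum_a W_a}\biggr\},
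$$

*with $\theta=1$ if the denominator is zero. If $v=EV_1>0$ and $r=E(W_1-V_1)$, then*

$$
E\theta\le\omega+(1+\sigma)\sqrt{\frac{L}{nv}}+\sqrt{\frac An}+(B+\sigma)\frac rv. \tag{2.1}
$$

**Proof.** Let $D=\sum_aV_a$. Because $\theta\le1$ and $\theta D\le\theta\sum_aW_a\le|\sum_aW_ae_a|$,

$$
\begin{aligned}
nv\,\theta&\le|D-nv|+\Bigl|\sum_aW_ae_a\Bigr|\\
&\le|D-nv|+\Bigl|\sum_aV_a\varepsilon_a\Bigr|+\omega D+\sum_a(W_a-V_a)(B+|\varepsilon_a|).
\end{aligned}\tag{2.2}
$$

Independence and $EV_1^2\le Lv$ give $E(D-nv)^2\le nLv$ and

$$
E\Bigl(\sum_aV_a\varepsilon_a\Bigr)^2=n\sigma^2EV_1^2+v^2\sum_{a\ne b}E\varepsilon_a\varepsilon_b\le n\sigma^2Lv+nAv^2.
$$

By the Cauchy–Schwarz inequality, the four terms in the last line of (2.2) thus have expectations at most $\sqrt{nLv}$, $\ \sigma\sqrt{nLv}+v\sqrt{nA}$, $\ \omega nv$ and $nr(B+\sigma)$. Divide by $nv$. ∎

The case of a small or zero denominator needs no separate treatment, because the term $|D-nv|$ accounts for it.

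## 3. Asymptotic consistency

Subject $i=1,\ldots,M$ has a predictor vector $\mathbf x_i$ in a compact set and is observed at times $u_{i1},\ldots,u_{im_i}$ in a set $U$. The responses are

$$
y_{ij}=g(\mathbf x_i,u_{ij})+\varepsilon_{ij},
$$

where $g$ is bounded. The errors have mean zero and common variance $\sigma^2<\infty$, and the array of errors is independent of the array of times. Limits are taken as $N=\sum_i m_i\to\infty$. Let $T_N$ be the set of terminal nodes of a tree that partitions the predictor space, and put

$$
\Delta_N(u)=\sup_{t\in T_N}\ \sup_{\mathbf x_1,\mathbf x_2\in t}|g(\mathbf x_1,u)-g(\mathbf x_2,u)|.
$$

Fix a point $(\mathbf x^*,u^*)$. Let $t^*$ be the node containing $\mathbf x^*$, and write $g^*=g(\mathbf x^*,u^*)$.

The *design* $\mathcal D_N$ consists of the $\mathbf x_i$, the $m_i$ and the tree, together with the times if they are fixed, or the bandwidth if the times are random. We assume throughout:

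- **(C1)** The distributional assumptions on the errors and times hold conditionally on $\mathcal D_N$.

Loh and Zheng use (C1) when they treat the node and bandwidth as fixed in computing moments. It allows both to be random, for example, to be chosen from the predictor values and an independent sample.

For either estimate $\hat g$ below, let $\theta_N=\min\{1,|\hat g-g^*|\}$, with $\theta_N=1$ if $\hat g$ is undefined. By Markov's inequality, consistency follows from $E\theta_N\to0$. We apply the lemma conditionally on $\mathcal D_N$, numbering the observations that enter $\hat g$ as $a=1,\ldots,n$ and taking

$$
d_a(u)=g(\mathbf x_a,u)-g^*,\qquad B=2\sup|g|.
$$

Then $e_a=y_a-g^*$ and $\theta=\theta_N$. Since $\theta_N\le1$, events of vanishing probability, such as $n=0$, may be ignored.

### 3.1. Multiresponse data and fixed time points

Let $U$ be finite, and let $\hat g$ be the mean of the responses observed in $t^*$ at time $u^*$. This includes multiresponse data, with $u$ labeling the responses. Define

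$$
\delta(T_N)=\min_{t\in T_N,\,u\in U}\#\{(i,j):\mathbf x_i\in t,\ u_{ij}=u\}.
$$

The conditions of Loh and Zheng are:

- **(A1)** The errors are mutually independent.
- **(A2)** $\delta(T_N)\xrightarrow{P}\infty$.
- **(A3)** $\Delta_N(u)\xrightarrow{P}0$ for every $u\in U$.

**Theorem 1.** *Under* (A1)–(A3) *and* (C1), $\hat g\xrightarrow{P}g(\mathbf x^*,u^*)$.

**Proof.** Here $n\ge\delta(T_N)$ and every $u_a$ equals the constant $u^*$. Take $W=V=L=1$, $A=0$ and $\omega=\Delta_N(u^*)$ in (2.1) to get

$$
E(\theta_N\mid\mathcal D_N)\le\Delta_N(u^*)+(1+\sigma)\,\delta(T_N)^{-1/2}\xrightarrow{P}0.
$$

Bounded convergence gives $E\theta_N\to0$. ∎

### 3.2. Random time points

Now let $U$ be a compact interval. For a kernel $K\ge0$ and a bandwidth $h=h_N>0$, the estimate is

$$
\hat g=\frac{\sum_{\mathbf x_i\in t^*}\sum_jK\{(u_{ij}-u^*)/h\}\,y_{ij}}{\sum_{\mathbf x_i\in t^*}\sum_jK\{(u_{ij}-u^*)/h\}}.
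$$

With $n_N$ the least number of observations in a terminal node, the conditions of Loh and Zheng are:

- **(B1)** The times are independent, with a common density $f$ that is positive on $U$ and does not depend on the predictors.
- **(B2)** $\Delta_N=\sup_{u\in U}\Delta_N(u)\xrightarrow{P}0$.
- **(B3)** $\int K<\infty$ and $zK(z)\to0$ as $|z|\to\infty$. Also $n_N\xrightarrow{P}\infty$, $h_N\xrightarrow{P}0$ and $n_Nh_N\xrightarrow{P}\infty$.
- **(B4)** The error vectors of different subjects are independent, and there is a constant $A>0$ with $\sum_{j\ne k}E\varepsilon_{ij}\varepsilon_{ik}\le Am_i$ for all $i$.

Let $H$ be $\mathbb R$, $[0,\infty)$ or $(-\infty,0]$ according as $u^*$ is an interior point, the left end point or the right end point of $U$. The second tacit assumption is:

- **(C2)** The functions $g(\mathbf x^*,\cdot)$ and $f$ are continuous at $u^*$, and $\kappa=\int_HK>0$.

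Condition (C2) enters the original proof through the theorem quoted from Härdle (1990) and through the limit of the denominator. Its last part holds at every $u^*$ for a symmetric kernel with positive integral.

**Theorem 2.** *Under* (B1)–(B4), (C1) *and* (C2), $\hat g\xrightarrow{P}g(\mathbf x^*,u^*)$.

**Proof.** Node $t^*$ holds $n\ge n_N$ observations, and summing (B4) over its subjects gives $\sum_{a\ne b}E\varepsilon_a\varepsilon_b\le An$.

Fix $\eta>0$. By (B1) and (C2), there are positive constants $\rho,c,C$ such that $|g(\mathbf x^*,u)-g^*|\le\eta$ and $c\le f(u)\le C$ on $J=\{u\in U:|u-u^*|\le\rho\}$. In the lemma, take

$$
W(u)=K\{(u-u^*)/h\},\qquad L=\sqrt{nh},\qquad V=\min(W,L)\,1_J,\qquad \omega=\eta+\Delta_N.
$$

Substitute $z=(u-u^*)/h$, and note that outside $J$ we have $|z|>\rho/h$ and hence $K(z)\le(h/\rho)|z|K(z)$. This yields

$$
\begin{aligned}
\frac vh&\ge c\int_{(J-u^*)/h}\min\{K(z),L\}\,dz,\\
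\frac rh&\le C\int\{K(z)-L\}_+\,dz+\frac1\rho\sup_{|z|>\rho/h}|z|K(z).
\end{aligned}
$$

The right sides are nonrandom functions of $(h,L)$. As $h\to0$ and $L\to\infty$, they tend to $c\kappa>0$ and $0$, respectively, by dominated convergence and $zK(z)\to0$.

Now (B3) gives $h\xrightarrow{P}0$ and $L\xrightarrow{P}\infty$. Thus $v/h\ge c\kappa/2$ with probability tending to one, and

$$
\frac rv\xrightarrow{P}0,\qquad \frac{L}{nv}=\frac{1}{L\,(v/h)}\xrightarrow{P}0.
$$

Since $\Delta_N$ and $A/n$ also tend to zero in probability, (2.1) gives $E(\theta_N\mid\mathcal D_N)\le\eta+o_P(1)$. Therefore $\limsup E\theta_N\le\eta$ by bounded convergence, and $\eta$ is arbitrary. ∎

## 4. Counterexamples

The examples in this section are not part of the proof. They show that (C1) and (C2) cannot be dropped. In each, $m_i=1$ and the errors are independent and equal to $\pm1$ with equal probabilities.

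### 4.1. Splits that depend on the responses

Let $g\equiv0$, $\mathbf x^*=(0,0)$ and $\mathbf x_i=(s_i,1-s_i)$, where $0<s_1<\cdots<s_N<1$. Group the indices into $\lfloor N/k\rfloor$ consecutive blocks of length $k=\lfloor\frac12\log_2N\rfloor$, leaving any remainder at the end. Some block other than the first and last has all its responses equal to $1$, except with probability

$$
(1-2^{-k})^{\lfloor N/k\rfloor-2}\le\exp\{-N^{-1/2}(\lfloor N/k\rfloor-2)\}\to0.
$$

If $\{a,\ldots,b\}$ is the first such block, split the root at $x^{(1)}\le s_b$ and its left subnode at $x^{(2)}\le1-s_a$. If there is none, do not split.

Every terminal node has at least $k$ observations. With probability tending to one, $t^*$ contains exactly the chosen block, so that $\hat g=1$ while $g^*=0$. Yet (A1)–(A3) hold if $U$ is a single point. Likewise, (B1)–(B4) and (C2) hold with uniform times on $[0,1]$, a Gaussian kernel and $h=k^{-1/2}$. Both theorems therefore fail without (C1).

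Pointwise failures of adaptive trees are well known; see Wager and Athey (2018, Appendix B) and Cattaneo, Klusowski and Tian (2022). The example only confirms that the listed conditions do not exclude them.

### 4.2. Irregular time points

Take a tree with one node, $U=[-1,1]$, $u^*=0$ and $h=N^{-2/3}$. Unless stated otherwise, let $g\equiv0$, the times be uniform and $K=1_{[-1,1]}$. Conditions (B1)–(B4) and (C1) hold in each of the following cases.

1. If $g(\mathbf x,u)=1_{\{0\}}(u)$, the data are almost surely the same as for $g\equiv0$. Hence $\hat g\xrightarrow{P}0$, although $g^*=1$.
2. If $f(u)=|u|$ for $u\ne0$ and $f(0)=1$, the probability that any time falls in $[-h,h]$ is at most $Nh^2\to0$. Hence $\hat g$ is undefined with probability tending to one.
3. If $K$ is replaced by a kernel with $\kappa=0$, all the weights vanish almost surely.

So no part of (C2) can be omitted.

## 5. Concluding remarks

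Both consistency results of Loh and Zheng follow from (2.1). The proof needs only that the expected trimmed weight is at least a constant times $h$ and that the expected remainder is $o(h)$. It uses no consistency theorem for kernel estimates, no limit for the denominator and no assumption that $\int K^2$ is finite. It also normalizes by the node size. The original argument divides sums over $t^*$ by $Nh_N$, which must be corrected when the node holds only a fraction of the data.

Because (2.1) holds for finite samples, it gives rates as well. Suppose in Theorem 2 that $K$ is bounded and vanishes outside $[-1,1]$, and that $g(\mathbf x^*,\cdot)$ is Lipschitz. Taking $V=W$ and $L=\sup K$ makes $r=0$ and $\omega=\Delta_N+O(h_N)$, so that

$$
\hat g-g^*=O_P\{\Delta_N+h_N+(n_Nh_N)^{-1/2}\}.
$$

The theorems do not assert that a particular splitting algorithm satisfies their conditions. They apply to a GUIDE tree grown on an independent sample whenever the conditions on node size and on $\Delta_N$ hold. If the same responses are used for splitting and for averaging, Section 4.1 shows that some further restriction is needed.
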